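# Adaptive Subgradient Methods for Strongly Convex Losses of Unknown Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization over a box in $\mathbb R^d$ when all losses are 1-strongly convex and 1-Lipschitz in a common Mahalanobis norm, and the learner sees one subgradient per round. A learner who knows the norm has regret $O(\log T)$. We determine the minimax regret when the norm is unknown, for all $d$ and $T$, up to factors polylogarithmic in $T$. If the matrix of the norm is diagonal, the rate is $\min\{d,T\}^{1/3}$ for randomized learners facing losses fixed in advance, and $\min\{d^{2/5},\sqrt T\}$ for deterministic learners. In high dimension, randomization therefore lowers the regret from $\sqrt T$ to about $T^{1/3}$, even though the subgradients are exact. If the matrix is arbitrary, the rate is $\min\{d,\sqrt T\}$, with or without randomization. The new upper bounds come from a coordinatewise method that takes $O(d)$ time per round. For i.i.d. losses with unknown diagonal curvature, a variant has expected error $O(\log^3T/T)$ once $T\ge d^2$.

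**Keywords:** adaptive methods, strong convexity, preconditioning, minimax regret, randomization

## 1. Introduction

Strong convexity lowers the regret of online gradient descent from $\sqrt T$ to $\log T$, provided that the step size matches the curvature of the losses. In high dimension the curvature is a matrix, and the right step size is its inverse. A learner with access only to subgradients has to estimate this matrix while it is being charged for its predictions.

Duchi, Hazan, and Singer (2011) introduced AdaGrad to remove a similar difficulty for general convex losses. On a box, its diagonal version matches, up to a constant, the regret bound of the best diagonal preconditioner chosen in hindsight. They list the strongly convex case among their open questions. We settle the corresponding minimax problem on a box, up to logarithmic factors. Competing with the best preconditioner now has a polynomial cost. For diagonal curvature this cost is much smaller than existing bounds suggest, and it depends on whether the learner may randomize.

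### 1.1 The Recentered Gradient Algorithm

We first fix notation. Let $\|x\|_A=\sqrt{\langle x,Ax\rangle}$ and $[s]_+=\max\{s,0\}$. We write $x_J$ for the restriction of $x$ to a set of coordinates $J$, and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. The domain is $\mathcal X=[-1,1]^d$; any other box reduces to this one by shifting and rescaling the coordinates. The horizon $T\ge2$ is known.

Each loss $f_t$ comes with a fixed choice of subgradients $f_t':\mathcal X\to\mathbb R^d$. On round $t$ the learner plays $x_t\in\mathcal X$ and observes only $g_t=f_t'(x_t)$. Its regret is
$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$
For $A\succ0$, we call the losses *$(A,L)$-regular* if, for all $t$ and all $x,y\in\mathcal X$,
$$f_t(y)\ge f_t(x)+\langle f_t'(x),y-x\rangle+\tfrac12\|y-x\|_A^2,\tag{1}$$
$$\|f_t'(x)\|_{A^{-1}}\le L.\tag{2}$$
Dividing $f_t$ and $A$ by $L^2$ makes $L=1$, so regret scales as $L^2$. We say *$A$-regular* when $L=1$. If $A$ is known, projected gradient descent in the norm $\|\cdot\|_A$ with step $A^{-1}/t$ guarantees (Hazan et al., 2007)
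$$R(T)\le\frac12\sum_{t=1}^T\frac{\|g_t\|_{A^{-1}}^2}{t}\le\frac{L^2}2(1+\log T).\tag{3}$$

Our algorithm does not know $A$. In each coordinate it keeps the mean $c_{t-1}$ of its past predictions, a sum $\theta_{t-1}$ of clipped subgradients, and an AdaGrad scale $H_t$. It plays the projection onto $[-1,1]$ of
$$y_t=c_{t-1}-\frac1T\sinh\Big(\frac{\theta_{t-1}}{2H_t}\Big),\qquad H_t^2=\beta t+\sum_{s<t}g_s^2.\tag{4}$$
The number $\beta$ is set for each coordinate in an initial *probing* phase, during which the coordinate is played at $\pm1$.

### 1.2 Outline of Results

Let $V(d,T)$ be the infimum over learners of the largest expected regret on a fixed loss sequence that is $A$-regular for some $A$. A subscript indicates whether $A$ must be diagonal. A superscript indicates whether the learner may randomize. Sections 3 and 4 give the following.

**Corollary 1** *There are universal constants $c,C>0$ such that, for all $d\ge1$ and $T\ge2$,*
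$$c\min\{d,T\}^{1/3}\le V^{\rm rand}_{\rm diag}\le C\big(\min\{d,T\}^{1/3}\log^{4/3}T+\log^3T\big),$$
$$c\min\{d^{2/5},\sqrt T\}\le V^{\rm det}_{\rm diag}\le C\min\big\{d^{2/5}\log^{4/5}T+\log^3T,\ \sqrt T\big\},$$
$$\frac{c\min\{d,\sqrt T\}}{\log^3T}\le V^{\rm rand}_{\rm full}\le V^{\rm det}_{\rm full}\le C\min\{d\log T,\sqrt T\}.$$

The upper bounds $\sqrt T$ and $d\log T$ follow from known algorithms. To our knowledge, the other two upper bounds and all three lower bounds are new.

When $d\ge T^{5/4}$, unknown diagonal curvature is of no worst-case use to a deterministic learner: AdaGrad's $\sqrt T$ is optimal. A learner that plays $\lceil\log_2T\rceil$ random corners, and is deterministic afterwards, has expected regret about $T^{1/3}$ in every dimension.

We also prove a data-dependent guarantee. Without probing, the update (4) satisfies
$$R(T)=O\Big(\log^2T\sum_{t=1}^T\frac{\|g_t\|_{A^{-1}}^2}{t}+\sum_{i=1}^d\|g_{1:T,i}\|_\infty\Big)$$
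simultaneously for all diagonal $A$ for which (1) holds. The first term is the hindsight bound (3), up to logarithms. The second is AdaGrad's bound with each 2-norm replaced by a maximum. Section 5 extends this to weighted $\ell_p$ norms with $1\le p\le2$, and treats stochastic optimization.

### 1.3 Improvements and Motivating Example

Suppose that one feature occurs on each round, and that feature $i$ has an unknown magnitude $\sqrt{a_i}$, where $\sum_ia_i=1$. Let
$$f_t(x)=\phi_t\big(\sqrt{a_{i_t}}\,x_{i_t}\big)+\frac12\sum_ia_ix_i^2$$
with $\phi_t$ convex and 1-Lipschitz. These losses are $(\operatorname{diag}(a),2)$-regular.

If feature $i$ occurs $a_iT$ times, AdaGrad's bound can be of order $\sqrt T$. Existing coordinatewise logarithmic bounds depend on $\sum_i\max_tg_{t,i}^2/a_i$, which can be of order $d$, because a feature seen once is charged as much as a feature seen on every round. For $d=\sqrt T$ both guarantees are thus about $\sqrt T$. Ours is $T^{1/6}$, up to logarithms.

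Rare features also explain why logarithmic regret is out of reach. A coordinate with a small, steady gradient may be nearly flat, in which case the learner should move far along it. It may instead belong to a large feature that has not yet occurred, in which case moving is costly. Probing distinguishes the two cases only in part, and the diagonal exponents measure how well it can do so.

### 1.4 Related Work

Duchi et al. (2011) and McMahan and Streeter (2010) compete with the best preconditioner for general convex losses. Gupta et al. (2026) compete with a finite family of mirror maps. These bounds are of order $\sqrt T$ in the worst case.

For curved losses, Bartlett et al. (2007) adapt to a scalar curvature that is revealed on each round. Cutkosky and Orabona (2018) and Wang et al. (2019) adapt to an unknown multiple of a known norm. Mukkamala and Hein (2017) give a strongly convex variant of AdaGrad tuned with a known curvature bound. The Online Newton Step (Hazan et al., 2007) and MetaGrad (van Erven et al., 2021) do apply when $A$ is unknown, and give $O(d\log T)$. We know of no earlier guarantee for our problem that is polynomially better than $\min\{d,\sqrt T\}$, even for diagonal $A$.

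Kunstner et al. (2023) and Gao et al. (2024) compete with the best preconditioner when minimizing one smooth function with exact gradients. If the whole function $f_t$ is revealed, following the leader has logarithmic regret without knowledge of $A$ (Kakade and Shalev-Shwartz, 2008). Our lower bounds are therefore a consequence of first-order feedback.

Several of our tools are borrowed. Recentering an online learner at an average of its iterates is due to Cutkosky and Orabona (2018). They weight the iterates by squared gradient norms. We weight them by time, so that rounds on which a feature is absent still contribute their curvature. We clip subgradients as in Cutkosky (2019) and handle the constraint as in Cutkosky (2020). The $\sinh$ link corresponds to the proximal function of Ghai et al. (2020).

In the lower bounds, following small gradients by a large one is an idea of Cutkosky and Boahen (2017). Hiding a random direction by concentration comes from parallel convex optimization (Nemirovski, 1994; Bubeck et al., 2019). The dyadic decomposition in Section 4 is the one used for private counting (Dwork et al., 2010).

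## 2. Recentered Proximal Functions

We begin with two consequences of regularity. Adding (1) for the pairs $(x,-x)$ and $(-x,x)$ and using (2) gives $\|x\|_A\le L$ on $\mathcal X$. For $L=1$, averaging and maximizing over the corners of $\mathcal X$ then give
$$\operatorname{tr}A\le1\qquad\text{and}\qquad\|v\|_1\le\|v\|_{A^{-1}}\quad\text{for all }v\in\mathbb R^d.\tag{5}$$

Next, Corollary 1 of Duchi et al. (2011) states that diagonal AdaGrad on $\mathcal X$ has regret at most $2\sqrt2\sum_i\|g_{1:T,i}\|_2$. With independent standard Gaussians $\xi_t$, inequality (5) yields
$$\sum_i\|g_{1:T,i}\|_2=\sqrt{\pi/2}\;\mathbb E_\xi\Big\|\sum_t\xi_tg_t\Big\|_1\le\sqrt{\pi T/2}.\tag{6}$$
This proves the $\sqrt T$ upper bounds in Corollary 1.

Figure 1 gives our algorithm for one coordinate, whose index is suppressed. We use the convention $0/0=0$.

> **Input:** horizon $T$ and a probing rule.
>
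> **Probe:** For $t=1,\dots,n$, play $x_t\in\{-1,1\}$ as the rule prescribes. The rule determines $n\ge0$ and then $\beta\ge0$. Set $\theta_n=0$.
>
> **For** $t=n+1,\dots,T$:
> 1. Let $c_{t-1}$ be the mean of $x_1,\dots,x_{t-1}$, with $c_0=0$.
> 2. Compute $H_t$ and $y_t$ by (4). Play the projection $x_t$ of $y_t$ onto $[-1,1]$.
> 3. Receive $g_t$, and let $\hat g_t$ be its projection onto $[-H_t,H_t]$.
> 4. Set $\tilde g_t=\hat g_t$ if $\hat g_t(y_t-x_t)\ge0$, and $\tilde g_t=0$ otherwise.
> 5. Set $\theta_t=\theta_{t-1}+\tilde g_t$.

*Figure 1: The recentered algorithm in one coordinate.*

Throughout, we write
$$\Lambda=1+2\operatorname{arsinh}(2T),\qquad\ell=1+\log T,\qquad E=\sum_{t>n}\big[|g_t|-H_t\big]_+.$$
Both $\Lambda$ and $\ell$ are $O(\log T)$, and $E$ is the total amount clipped. The next proposition is proved in Appendix A.

**Proposition 2** *Run the update of Figure 1 with any centers $c_t\in[-1,1]$ and any scales $H_t\ge0$ satisfying $H_{t+1}^2\ge H_t^2+g_t^2$. Then, for every $u\in[-1,1]$,*
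$$\sum_{t>n}g_t(x_t-u)\le\Lambda H_T|c_T-u|+\Lambda\sum_{t>n}H_t|c_t-c_{t-1}|+\frac{4H_{T+1}}T+2E.\tag{7}$$

We control $E$ with the elementary inequality $[s-H]_+\le s^2/(4H)$ and the following lemma.

**Lemma 3** *Under the same assumption on $H_t$, for any interval $I$ of rounds whose first round is $s>n$,*
$$\sum_{t\in I}\big[|g_t|-H_t\big]_+\le\Big[\max_{t\in I}|g_t|-H_s\Big]_+.$$

**Proof** Let $m_t=\max\{H_s,|g_s|,\dots,|g_{t-1}|\}$. Then $m_t\le H_t$, so the $t$th term is at most $m_{t+1}-m_t$. The sum telescopes. ∎

Strong convexity pays for the movement of the center through a variance identity. Let $w_t>0$, $W_t=\sum_{s\le t}w_s$, and $c_t=\sum_{s\le t}w_sx_s/W_t$. Induction on $T$ gives
$$\sum_{t=1}^Tw_t(x_t-u)^2=W_T(c_T-u)^2+\sum_{t=2}^T\frac{W_{t-1}W_t}{w_t}(c_t-c_{t-1})^2.\tag{8}$$

## 3. Diagonal Curvature Matrices

Let $A=\operatorname{diag}(a_1,\dots,a_d)$, and let $u$ be the best fixed point. By (1), $R(T)\le\sum_ir_i$, where in each coordinate
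$$r=\sum_{t=1}^T\Big(g_t(x_t-u)-\frac a2(x_t-u)^2\Big).$$
We apply Proposition 2 together with the inequalities
$$\Lambda H_T|c_T-u|\le\frac{aT}2(c_T-u)^2+\frac{\Lambda^2H_T^2}{2aT},$$
$$\Lambda H_t|c_t-c_{t-1}|\le\frac{a\,t(t-1)}2(c_t-c_{t-1})^2+\frac{\Lambda^2H_t^2}{2a\,t(t-1)}\qquad(t\ge2).$$
The term $t=1$ appears in (7) only if $n=0$, and then $c_1=c_0=0$. The definition of $H_t$ gives
$$\frac{H_T^2}T+\sum_{t=2}^T\frac{H_t^2}{t(t-1)}\le\sum_{t=1}^T\frac{g_t^2}t+2\ell\beta.$$

Now use (8) with $w_t=1$. Its terms with $t\le n$ have not been spent, and they sum to $\sum_{t\le n}(x_t-c_n)^2$. We obtain
$$r\le P+\frac{\Lambda^2}{2a}\Big(\sum_{t=1}^T\frac{g_t^2}t+2\ell\beta\Big)+\frac{4H_{T+1}}T+2E,\tag{9}$$
where
$$P=\sum_{t\le n}\Big(2|g_t|-\frac a2(x_t-c_n)^2\Big)$$
is the net cost of probing.

If $n=\beta=0$, then $P=0$ and $H_{T+1}\le\sqrt T\max_t|g_t|$, while Lemma 3 gives $E\le\max_t|g_t|$. This proves our first theorem.

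**Theorem 4** *Run Figure 1 with $n=\beta=0$ in every coordinate. For every diagonal $A\succ0$ for which (1) holds,*
$$R(T)\le\frac{\Lambda^2}2\sum_{t=1}^T\frac{\|g_t\|_{A^{-1}}^2}t+6\sum_{i=1}^d\|g_{1:T,i}\|_\infty.$$

For $A$-regular losses the last term can be of order $\min\{d,T\}^{1/2}$. The purpose of probing is to reduce it. Put $Q=\sum_i\beta_i/a_i$. By (5),
$$\frac1T\sum_iH_{T+1,i}\le\frac{\sqrt{(T+1)Q+T}}T\le1+Q.$$
Summing (9) over the coordinates therefore gives, for $A$-regular losses and any probing rule,
$$R(T)\le\sum_iP_i+2\Lambda^2\ell(1+Q)+2\sum_iE_i.\tag{10}$$

### 3.1 Random Probes

Let $N=\lceil\log_2T\rceil$, $M=\min\{d,T\}$, and $K=M^{1/3}(\Lambda^2\ell N)^{-2/3}$. The *random rule* plays $N$ independent uniform corners of $\mathcal X$ and sets
$$n_i=N,\qquad\beta_i=K\sum_{t\le N}g_{t,i}^2.$$
Its predictions do not change when all losses are multiplied by a positive constant, so it needs no knowledge of $L$.

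**Theorem 5** *For every fixed loss sequence that is $A$-regular for a diagonal $A$, the random rule gives*
$$\mathbb E\,R(T)=O\big(\min\{d,T\}^{1/3}\log^{4/3}T+\log^3T\big).$$

**Proof** By (2) and (5), we have $Q\le KN$ and $\sum_iP_i\le2N$. It remains to bound the clipping.

Call coordinate $i$ *good* if $|g_{t,i}|\ge a_i$ for some $t\le N$. If two corners satisfy $x-x'=2e_i$, then (1) gives
$$f_t'(x)_i-f_t'(x')_i\ge2a_i.$$
Thus at least half of the corners satisfy $|f_t'(x)_i|\ge a_i$. The losses are fixed in advance, so $i$ is bad with probability at most $2^{-N}\le1/T$. Lemma 3, Cauchy–Schwarz, and Jensen's inequality give
$$\mathbb E\sum_{i\text{ bad}}E_i\le\mathbb E\sum_{i\text{ bad}}\|g_{1:T,i}\|_2\le\mathbb E\Big(T\sum_{i\text{ bad}}a_i\Big)^{1/2}\le1.$$

A good coordinate has $H_{t,i}\ge a_i\sqrt{Kt}$. On rounds $t\le M$, the good coordinates therefore clip a total of at most
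$$\sum_{t\le M}\sum_i\frac{g_{t,i}^2}{4a_i\sqrt{Kt}}\le\frac12\sqrt{M/K}.$$
Later rounds exist only if $M=d$. Since $|g_{t,i}|\le\sqrt{a_i}$, Lemma 3 bounds the later clipping of each good coordinate by
$$\big[\sqrt{a_i}-a_i\sqrt{Kd}\,\big]_+\le\frac1{4\sqrt{Kd}}.$$
Hence $\sum_{i\text{ good}}E_i\le\sqrt{M/K}$, and (10) becomes
$$\mathbb E\,R(T)\le2N+2\Lambda^2\ell(1+KN)+2+2\sqrt{M/K}.$$
Substituting the value of $K$ completes the proof. ∎

### 3.2 Deterministic Probes

A deterministic learner cannot force the curvature to show in its gradients. However, if it oscillates in a curved coordinate and meets no resistance, it accumulates negative regret, which can pay for clipping later.

Let $\rho=(d\Lambda\ell)^{2/5}$, $\kappa=\rho/d$, and $K=\rho/(\Lambda\ell)^2$. The *alternating rule* plays $x_{t,i}=(-1)^{t-1}$ up to and including the first round $n_i$ on which $\sum_{t\le n_i}|g_{t,i}|\ge\kappa$. It then sets $\beta_i=K(\kappa/n_i)^2$. If there is no such round before $T$, it takes $n_i=T$ and $\beta_i=0$. This rule uses the normalization $L=1$.

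**Theorem 6** *For losses that are $A$-regular for a diagonal $A$, the alternating rule gives*
$$R(T)=O\big(d^{2/5}\log^{4/5}T+\log^3T\big).$$

**Proof** In each coordinate, $\sum_{t\le n}(x_t-c_n)^2=n-nc_n^2\ge n-1$ and $\sum_{t\le n}|g_t|\le\kappa+|g_n|$. Also $2|g_n|\le an/4+4g_n^2/(an)$. Summing over the coordinates and using $\sum_t\|g_t\|_{A^{-1}}^2/t\le\ell$, we get
$$\sum_iP_i\le2\rho+4\ell+\frac12-\frac14\sum_ia_in_i.$$
If $\beta_i>0$, then
$$(\kappa/n_i)^2\le\frac1{n_i}\sum_{t\le n_i}g_{t,i}^2\le\sum_t\frac{g_{t,i}^2}t,$$
so $Q\le K\ell$.

Split the clipping at time $\tau=4\rho^2$. By Lemma 3 and (5), rounds $t\le\tau$ contribute at most
$$\sum_i\Big(\sum_{t\le\tau}g_{t,i}^2\Big)^{1/2}\le\sqrt\tau=2\rho.$$
For $t>\max\{\tau,n_i\}$ we have $H_{t,i}\ge\kappa\sqrt{K\tau}/n_i=2/n_i$. By Lemma 3, these rounds contribute at most $[\sqrt{a_i}-2/n_i]_+\le a_in_i/8$ to $E_i$. The terms $a_in_i$ thus cancel in (10), leaving
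$$R(T)\le8\rho+4\ell+\tfrac12+2\Lambda^2\ell.\qquad∎$$

### 3.3 Lower Bounds

The following lemma, proved in Appendix B, allows us to choose convenient dimensions and scales. It applies to each of the four minimax values.

**Lemma 7** *Fix $L$ and $r$. Suppose that, in dimension $d_0$ with horizon $T_0$, every learner of the given type has expected regret at least $r$ on some $(A,L)$-regular sequence, with $A$ in the given class. Then $V(d,T)\ge r/(5L^2)$ for all $d\ge d_0$ and $T\ge T_0$. Moreover, $V(d,T)\ge1/40$ always holds.*

Both diagonal lower bounds use centered one-hot features. Take $m$ disjoint groups $G_1,\dots,G_m$ of $k\ge2$ coordinates each, and $m$ epochs of $k$ rounds each. Draw uniform signs $\sigma\in\{-1,1\}^d$. For each round $t$ of epoch $j$, draw $I_t$ independently and uniformly from $G_j$, and put
$$z_t=\sigma\circ\big(ke_{I_t}-\mathbf 1_{G_j}\big),$$
where $\circ$ is the coordinatewise product. This vector has mean zero over $I_t$.

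Let $S$ consist of the coordinates in the groups that are never drawn, and let $u=\sigma\circ\mathbf 1_S$. Then
$$\sum_t\langle z_t,u\rangle=-k|S|,\qquad\mathbb E|S|=mk(1-1/k)^k\ge mk/4.\tag{11}$$
The coordinates that are drawn need large curvature for (2) to hold. Those in $S$ need small curvature for $u$ to have small loss. The task is to keep the gradients from revealing in advance which coordinates are which.

**Theorem 8** *There is a universal $c>0$ such that $V^{\rm rand}_{\rm diag}(d,T)\ge c\min\{d,T\}^{1/3}$.*

**Proof** Take $m=k^2$ fixed groups, $d=T=k^3$, and $b=k^{7/4}$. Let $a_i=k^{-2}$ for $i\in S$ and $a_i=k^{-1}$ otherwise. In epoch $j$, let $O$ and $F$ be the unions of the earlier and the later groups. Define
$$U_j(x)=\frac12\|x_{O\setminus S}\|_2^2+\frac12\|x_{G_j}\|_2^2+\min_{s\ge0}\Big\{\frac12\|x_F-su_F\|_2^2+bs\Big\},$$
$$f_t(x)=\langle z_t,x\rangle+\frac{\|x\|_2^2}{2k^2}+\frac{U_j(x)}k.$$

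*Regularity.* The minimum equals $\frac12\|x_{F\setminus S}\|_2^2$ plus a convex function of $x_{F\cap S}$, so (1) holds. Its gradient is $x_F-s^*u_F$, where
$$s^*=\frac{[\langle x_F,u_F\rangle-b]_+}{\|u_F\|_2^2}\in[0,1].$$
Every entry of $\nabla f_t(x)-z_t$ is therefore at most $3/k$ in absolute value, and this vector has squared $A^{-1}$-norm at most $9k^3$. Since $I_t\notin S$, we also have $\|z_t\|_{A^{-1}}^2\le2k^3$. Thus (2) holds with $L^2=20k^3$.

*The comparator.* Choosing $s=1$ shows that $U_j(u)\le k/2+b$. By (11),
$$\mathbb E\sum_tf_t(u)\le-\frac k2\,\mathbb E|S|+k^2\Big(\frac k2+b\Big)\le-\frac{k^4}8+o(k^4).$$

*The learner.* Consider an ideal run, with the same internal randomness, in which the learner's gradients are computed with $s^*=0$. Its prediction $x_t'$ in epoch $j$ depends on the instance only through $\sigma_{O\cup G_j}$ and $I_1,\dots,I_{t-1}$. Hence $\mathbb E\langle z_t,x_t'\rangle=0$. Hoeffding's inequality over $\sigma_F$ gives
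$$\mathbb P\big(\langle x'_{t,F},u_F\rangle>b\big)\le e^{-b^2/(2k^3)}=e^{-\sqrt k/2}.$$
The real and ideal runs coincide unless one of these $k^3$ events occurs. Since $U_j\ge0$ and $|\langle z_t,x\rangle|\le2k$,
$$\mathbb E\sum_tf_t(x_t)\ge-4k^7e^{-\sqrt k/2}.$$

For all sufficiently large $k$, the expected regret is at least $k^4/10$. The instance was drawn independently of the learner, so some fixed instance attains this value. Apply Lemma 7 with $k=\lfloor\min\{d,T\}^{1/3}\rfloor$; its last assertion covers small $k$. ∎

Against a deterministic learner, the losses can be built around its predictions.

**Theorem 9** *There is a universal $c>0$ such that $V^{\rm det}_{\rm diag}(d,T)\ge c\min\{d^{2/5},\sqrt T\}$.*

**Proof** Take $m=k$, $T=k^2$, $d=\lceil k^{5/2}\rceil+k^2$, and $\mu=k^{-1/2}$. Choose the disjoint groups uniformly at random. Set $a_i=1$ if $i$ is ever drawn, $a_i=1/k$ if $i\in S$, and $a_i=\mu$ if $i$ is in no group.

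In epoch $j$, call $i$ *unused* if it lies outside $G_1\cup\dots\cup G_j$, and let
$$\lambda_{t,i}=\begin{cases}a_i&i\in G_1\cup\dots\cup G_{j-1},\\1&i\in G_j,\\ \mu&i\text{ unused.}\end{cases}$$
Define
$$g_t=2z_t+\lambda_t\circ x_t,\qquad f_t(x)=\langle g_t,x-x_t\rangle+\frac12\|x-x_t\|_A^2.$$

*Regularity.* Condition (1) is immediate. We have $\operatorname{tr}A\le k^2+d\mu\le3k^2$ and $\|2z_t\|_{A^{-1}}^2\le8k^2$. The inequality $\lambda_{t,i}>a_i$ can hold only for coordinates of $S$ in the current group or a later one. Therefore
$$\sum_i\frac{\lambda_{t,i}^2}{a_i}\le\operatorname{tr}A+k\cdot k+k^2\cdot\mu^2k\le5k^2.$$
Together with $\|x-x_t\|_A\le2\sqrt{\operatorname{tr}A}$, these bounds give (2) with $L=9k$.

*The regret.* Expanding the definition,
$$f_t(x_t)-f_t(u)=2\langle z_t,x_t-u\rangle-\frac{|S|}{2k}+\sum_i\Big(\lambda_{t,i}-\frac{a_i}2\Big)x_{t,i}^2+\sum_i(a_i-\lambda_{t,i})x_{t,i}u_i.$$
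Condition on $G_1,\dots,G_j$, their signs, and $I_1,\dots,I_{t-1}$. This fixes $x_t$ and $\lambda_t$, and $z_t$ has conditional mean zero.

An unused coordinate joins a later group with probability at most $k^2/k^{5/2}=\mu$, so the conditional mean of its $a_i$ is at most $2\mu$. Every other coordinate has $\lambda_{t,i}\ge a_i$. The first sum over $i$ thus has nonnegative expectation.

In the second sum, earlier groups contribute zero. Unused coordinates contribute zero in expectation, because their signs are still uniform. The current group contributes at least $-|S\cap G_j|$. Summing over the rounds and using (11), we find
$$\mathbb E\,R(T)\ge\Big(2k-\frac k2-k\Big)\mathbb E|S|\ge\frac{k^3}8.$$

Some outcome attains this value. Since the learner is deterministic, that outcome is a fixed loss sequence on which it has this regret. Apply Lemma 7 with $k$ of order $\min\{d^{2/5},\sqrt T\}$. ∎

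The same calculation applies to a randomized learner if $f_t$ may depend on $x_t$. Theorem 5 therefore cannot be extended to such adversaries.

## 4. Full Curvature Matrices

For general $A$, the Online Newton Step with matrices $M_t=I+\sum_{s\le t}g_sg_s^\top$, unit step size, and $x_1=0$ satisfies (Hazan et al., 2007)
$$\sum_t\Big(\langle g_t,x_t-u\rangle-\frac12\langle g_t,x_t-u\rangle^2\Big)\le\frac12\|u\|_2^2+\frac12\log\det M_T.$$
For $A$-regular losses, $\langle g_t,v\rangle^2\le\|v\|_A^2$ for every $v$, and $\|g_t\|_2\le1$ by (5). The regret is therefore $O(d\log T)$. We show that no learner improves on the better of this method and diagonal AdaGrad by more than logarithmic factors.

**Theorem 10** *There is a universal $c>0$ such that $V^{\rm rand}_{\rm full}(d,T)\ge c\min\{d,\sqrt T\}/\log^3T$.*

We will reveal a sign vector $u$ one coordinate at a time. The losses must be nearly flat along $u$, yet look isotropic in the coordinates not yet revealed. We build their convex conjugates from a smooth maximum. For $p,q\ge0$, let
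$$\Gamma(p,q)=\begin{cases}p&q\le p,\\(p^2+q^2)/(2q)&q>p.\end{cases}$$
The next lemma is proved in Appendix B.

**Lemma 11** *Let $p,q$ be positive semidefinite quadratic forms, and let $\phi(g)=\Gamma(p(g),q(g))$. Then $\phi$ is convex, differentiable, homogeneous of degree two, and at least $(p+q)/3$. It satisfies $\nabla\phi(g)=\nabla p(g)$ whenever $q(g)\le p(g)$. Finally,*
$$\phi(g+v)\le\phi(g)+\langle\nabla\phi(g),v\rangle+5\big(p(v)+q(v)\big).$$

**Proof of Theorem 10** Let $d=k\ge2$ be a power of two, and put $h=1+\log_2k$. There are $k$ epochs of $k-1$ rounds each, so $T=k(k-1)$. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_T$, and let $-u_j$ be the sign of their sum over epoch $j$. Since $k-1$ is odd, the $u_j$ are independent uniform signs.

Let $J$ range over the dyadic intervals of $\{1,\dots,k\}$. There are fewer than $2k$ of them, and each coordinate lies in exactly $h$. Define
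$$p_J(g)=8h\|g_J\|_2^2,\qquad q_J(g)=\langle g_J,u_J\rangle^2,$$
and define $A$ by
$$\|g\|_{A^{-1}}^2=10\sum_J\big(p_J(g)+q_J(g)\big).$$
In epoch $j$, put
$$\Psi_j=\sum_{J\ni j}p_J+\sum_{J\not\ni j}\Gamma(p_J,q_J),\qquad f_t(x)=4h\sqrt{k-1}\;\epsilon_tx_j+\Psi_j^*(x),$$
where $\Psi_j^*\ge0$ is the convex conjugate of $\Psi_j$.

*Regularity.* By Lemma 11, $\Psi_j$ is 1-smooth in $\|\cdot\|_{A^{-1}}$. Its conjugate is therefore 1-strongly convex in $\|\cdot\|_A$, which is (1). The term $p_{\{1,\dots,k\}}$ makes $\Psi_j$ strongly convex, so $\nabla\Psi_j^*$ exists and is the inverse of $\nabla\Psi_j$.

Let $\Sigma(g)=8h^2\|g\|_2^2+\sum_{J\not\ni j}q_J(g)$. Lemma 11 gives $\Sigma\le3\Psi_j$. A dyadic interval containing $j$ is the disjoint union of $\{j\}$ and at most $h-1$ dyadic intervals that avoid $j$. By Cauchy–Schwarz, $q_J\le h\Sigma$ for each of the $h$ intervals $J\ni j$. Hence
$$\|g\|_{A^{-1}}^2\le60h^2\Psi_j(g),\qquad8h^2\|g\|_2^2\le3\Psi_j(g),\qquad\langle g,u\rangle^2\le3h\Psi_j(g).\tag{12}$$
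The last two inequalities imply
$$\Psi_j^*(x)\le\frac k{8h^2}\quad\text{on }\mathcal X,\qquad\Psi_j^*(u)\le h.$$
If $g=\nabla\Psi_j^*(x)$, homogeneity gives $\Psi_j(g)=\Psi_j^*(x)$, so $\|g\|_{A^{-1}}^2\le8k$ by (12). Also $\|e_j\|_{A^{-1}}^2\le90h^2$. Thus (2) holds with $L^2=O(h^4k)$.

*The comparator.* By Khintchine's inequality, a sum of $k-1$ uniform signs has expected absolute value at least $\sqrt{(k-1)/2}$. Therefore
$$\mathbb E\sum_tf_t(u)\le-(2\sqrt2-1)hT.$$

*The learner.* Form $\tilde\Psi_j$ from $\Psi_j$ by replacing $\Gamma(p_J,q_J)$ with $p_J$ for all $J$ to the right of $j$. This function depends only on $u_1,\dots,u_{j-1}$. Consider the ideal run in which the losses use $\tilde\Psi_j^*$. Its prediction $x_t'$ in epoch $j$ is independent of $\epsilon_t$ and of $u_{j+1},\dots,u_k$. In particular, the linear part of its loss has mean zero.

By Hoeffding's inequality, each $J$ to the right of $j$ satisfies
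$$\mathbb P\big(q_J(x_t')>p_J(x_t')\big)\le2e^{-4h}\le2(2k)^{-4}.$$
With probability at least $1-1/(4k)$, none of these events occurs on any round. Suppose this is the case. The vector $g=\nabla\tilde\Psi_j^*(x_t')$ has $g_i=x'_{t,i}/(16h^2)$ for $i>j$, so $q_J(g)\le p_J(g)$ for all $J$ to the right of $j$. Lemma 11 then gives
$$\nabla\Psi_j(g)=\nabla\tilde\Psi_j(g)=x_t',$$
that is, $g=\nabla\Psi_j^*(x_t')$. By induction on $t$, the real and ideal runs coincide. It follows that
$$\mathbb E\sum_tf_t(x_t)\ge-\frac{8hT\sqrt{k-1}}{4k}\ge-hT.$$

The expected regret is at least $0.8\,hk(k-1)$, and some fixed instance attains this value. Lemma 7 gives a lower bound of order $k/h^3$. Take $k$ to be the largest power of two not exceeding $\min\{d,\sqrt T\}$. If that number is 1, use the last assertion of Lemma 7. ∎

Theorems 5, 6, and 8–10, together with (6) and the Online Newton Step bound, prove Corollary 1.

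## 5. Derived Guarantees

Proposition 2 makes no reference to a norm or to a particular way of averaging. We give two further consequences.

### 5.1 Weighted $\ell_p$ Norms

The algorithm of Theorem 4 also adapts to non-Euclidean curvature, with no change.

**Corollary 12** *Let $\|x\|=\|Dx\|_p$, where $D$ is positive diagonal and $1\le p\le2$, and let $\|\cdot\|_*$ be the dual norm. If (1) holds with $\|\cdot\|$ in place of $\|\cdot\|_A$, then the algorithm of Theorem 4 satisfies*
$$R(T)\le5\Lambda^2\sum_{t=1}^T\frac{\|g_t\|_*^2}t+6\sum_{i=1}^d\|g_{1:T,i}\|_\infty.$$

**Proof** Regard $H_t$ as a vector. The dual exponent $q$ is at least 2, so the triangle inequality in $\ell_{q/2}$ gives $\|H_t\|_*^2\le\sum_{s<t}\|g_s\|_*^2$.

Let $Z=\sum_t\|x_t-u\|^2$. Convexity gives $T\|c_T-u\|^2\le Z$. Hardy's inequality gives $\sum_t\|c_t-u\|^2\le4Z$, and hence $\sum_{t\ge2}\|x_t-c_{t-1}\|^2\le9Z$.

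Sum (7) over the coordinates, noting that $c_t-c_{t-1}=(x_t-c_{t-1})/t$. By the Hölder and Cauchy–Schwarz inequalities, its first two terms contribute at most
$$\Lambda\sqrt{10Z}\,\Big(\frac{\|H_T\|_*^2}T+\sum_{t\ge2}\frac{\|H_t\|_*^2}{t^2}\Big)^{1/2}\le\frac Z2+5\Lambda^2\sum_t\frac{\|g_t\|_*^2}t.$$
Strong convexity cancels $Z/2$. The remaining terms are bounded as in Theorem 4. ∎

### 5.2 Stochastic Optimization

Suppose that the losses are i.i.d. with mean $F$, and are all $A$-regular for one diagonal $A$. By Theorem 5 and Jensen's inequality, the average iterate has expected error $O(T^{-2/3}\log^{3}T)$ in every dimension. For long horizons we can do better by giving less weight to the early rounds.

Use the $N$ random probes of Section 3.1 and set $\beta_i=\sum_{t\le N}g_{t,i}^2$. Afterwards, feed $tg_t$ to Figure 1 in place of $g_t$, with
$$W_t=\frac{t(t+1)}2,\qquad c_t=\frac1{W_t}\sum_{s\le t}sx_s,\qquad H_{t,i}^2=\beta_it^3+\sum_{s<t}s^2g_{s,i}^2.$$

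**Theorem 13** *For i.i.d. losses that are $A$-regular for one diagonal $A$, this algorithm satisfies*
$$\mathbb E\,F(c_T)-\min_{\mathcal X}F=O\Big(\frac{\log^3T}T+\frac d{T^{3/2}}\Big).$$

**Proof** Let $u$ minimize $F$. Combine (1), (7), and (8) with $w_t=t$, as in the derivation of (9). This bounds $\sum_tt\,(f_t(x_t)-f_t(u))$ by
$$2W_N+\frac{\Lambda^2}2\Big(\frac{\|H_T\|_{A^{-1}}^2}{W_T}+\sum_{t\ge2}\frac{t\|H_t\|_{A^{-1}}^2}{W_{t-1}W_t}\Big)+\frac{4\|H_{T+1}\|_1}T+2\sum_iE_i.$$
Since $\|H_t\|_{A^{-1}}^2\le(N+1)t^3$, all terms except the last are $O(T\log^3T)$.

Define good and bad coordinates as in Theorem 5. The bad ones clip at most $(T^3\sum_{i\text{ bad}}a_i)^{1/2}$ in total, which has expectation at most $T$. A good one has $H_{t,i}\ge a_it^{3/2}$. By Lemma 3, on the rounds in $(\tau,2\tau]$ it clips at most
$$\big[2\tau\sqrt{a_i}-a_i\tau^{3/2}\big]_+\le\sqrt\tau.$$
Summing over $\tau=1,2,4,\dots$ gives $E_i=O(\sqrt T)$.

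Finally, take expectations, use the independence of $f_t$ and $x_t$, divide by $W_T$, and apply Jensen's inequality. ∎

## 6. Conclusions

On a box, and up to logarithmic factors, we have determined the regret that a first-order learner must suffer when the strong convexity matrix is unknown. For diagonal matrices, recentering and probing give polynomial improvements over earlier bounds, and random probes are provably stronger than any deterministic strategy. For full matrices, the better of AdaGrad and the Online Newton Step is already nearly optimal.

Several questions remain. We have not determined the logarithmic factors. Our new upper bounds rely on the product structure of the domain, and we do not know the rates for other domains or for block-diagonal matrices. Our lower bounds use losses that are not i.i.d., so they leave open whether the second term in Theorem 13 is necessary, and what the stochastic rate is for full matrices.

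## Appendix A. Proof of Proposition 2

If $H_t=0$, then $\theta_{t-1}=\tilde g_t=0$, and each step below is trivial for that round.

*Removing the projections.* If $\tilde g_t$ is set to $\hat g_t$, then $\hat g_t(x_t-u)\le\tilde g_t(y_t-u)$ by the test in step 4. Otherwise $x_t$ is an endpoint and $-\hat g_t$ points out of the interval, so $\hat g_t(x_t-u)\le0=\tilde g_t(y_t-u)$. Since $|x_t-u|\le2$,
$$\sum_{t>n}g_t(x_t-u)\le2E+\sum_{t>n}\tilde g_t(c_{t-1}-u)-\frac1T\sum_{t>n}\tilde g_t\sinh\frac{\theta_{t-1}}{2H_t}.\tag{13}$$

*The first sum.* We claim that $|\theta_t|\le\Lambda H_t$. This is clear if $|\theta_{t-1}|\le(\Lambda-1)H_t$. Otherwise $|y_t-c_{t-1}|>2$, so $y_t-x_t$ is nonzero with sign opposite to that of $\theta_{t-1}$. Step 4 then forces $\tilde g_t\theta_{t-1}\le0$. Thus $|\theta_t|\le\max\{|\theta_{t-1}|,H_t\}$, and the claim follows by induction.

Summation by parts gives
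$$\sum_{t>n}\tilde g_t(c_{t-1}-u)=\theta_T(c_T-u)-\sum_{t>n}\theta_t(c_t-c_{t-1}).$$
By the claim, this is at most the first two terms of (7).

*The second sum.* Let $\Phi(\theta,s)=s\cosh(\theta/s)-es$, with $\Phi(0,0)=0$. This function is nonincreasing in $s$, because $\cosh r-r\sinh r\le1$.

For $|\gamma|\le1/2$ and $\eta=1+\gamma^2$, convexity of the exponential and the inequality $e^{\gamma-\gamma^2}\le1+\gamma$ give
$$\eta\,e^{(r+\gamma)/\eta}\le e^{r+\gamma-\gamma^2}+e\gamma^2\le(1+\gamma)e^r+e\gamma^2.$$
Averaging with the same inequality for $(-r,-\gamma)$ yields
$$\eta\cosh\frac{r+\gamma}\eta\le\cosh r+\gamma\sinh r+e\gamma^2.$$
Take $r=\theta_{t-1}/(2H_t)$ and $\gamma=\tilde g_t/(2H_t)$. Since $H_{t+1}^2\ge(1+4\gamma^2)H_t^2\ge\eta^2H_t^2$, we obtain
$$-\tilde g_t\sinh\frac{\theta_{t-1}}{2H_t}\le\Phi(\theta_{t-1},2H_t)-\Phi(\theta_t,2H_{t+1}).$$
The right side telescopes to at most $2(e-1)H_{T+1}\le4H_{T+1}$. Substituting in (13) proves (7). ∎

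## Appendix B. Technical Lemmas

**Proof of Lemma 7** Given an instance of size $(d_0,T_0)$, let $u$ minimize its total loss. On rounds $t>T_0$, use the loss $\frac12\|x-u\|_A^2$. Its gradient has $A^{-1}$-norm at most $2L$, because $\|x\|_A\le L$ on the box.

On the $d-d_0$ additional coordinates $x'$, add $L^2\|x'\|_2^2/(2d)$ to every loss, and extend $A$ by $(L^2/d)I$. The new losses are regular with constant $\sqrt5L$. Neither change decreases the regret against $(u,0)$. Now divide the losses and the matrix by $5L^2$.

The rescaling and the feedback on the additional coordinates do not depend on the instance. A learner for the larger problem therefore induces a learner of the same type for the smaller one, and the first assertion follows.

For the second, take $d_0=T_0=1$ and $f(x)=\pm x+x^2/2$ with a uniform sign. Here $A=1$, $L=2$, and $r=1/2$. ∎

**Proof of Lemma 11** For $q>0$ we have $\Gamma(p,q)=p+[q-p]_+^2/(2q)$. This function is convex, and it extends continuously to $q=0$. Its partial derivatives are $(1,0)$ when $q\le p$, and
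$$\Gamma_p=\frac pq\in[0,1],\qquad\Gamma_q=\frac12\Big(1-\frac{p^2}{q^2}\Big)\in\Big[0,\frac12\Big]$$
when $q>p$. Thus $\Gamma$ is nondecreasing in both arguments, and it is continuously differentiable away from the origin.

It follows that $\phi$ is convex and continuously differentiable, with zero gradient wherever $p(g)=q(g)=0$. The statements about homogeneity and $\nabla\phi$ are now immediate. The lower bound is clear for $q\le p$. For $q>p$ it is equivalent to $2p^2+(q-p)^2\ge0$.

Along a line with direction $v$, the function $\phi$ is twice differentiable except at finitely many points. Where $q\le p$, its second derivative is $2p(v)$. Where $q>p$, its second derivative is
$$2\Gamma_p\,p(v)+2\Gamma_q\,q(v)+\frac1q\Big(\dot p-\frac pq\dot q\Big)^2,$$
with dots denoting derivatives along the line. By Cauchy–Schwarz, $\dot p^2\le4p\,p(v)$ and $\dot q^2\le4q\,q(v)$. The second derivative is therefore at most $10(p(v)+q(v))$. Integrating twice completes the proof. ∎
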